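# Balanced Subformulas of Random $k$-SAT: Exact Threshold for Large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regular model of random $k$-SAT, every literal occurs exactly as often as its negation. We ask at what clause density a *uniformly* random formula first contains a non-empty subformula that is balanced in this sense.

For every $k\ge3$, we show that the transition takes place within $O(\sqrt n)$ clauses. It occurs at density at most a constant $\alpha_b(k)$, defined by a recursion on binary-input channels. For all sufficiently large $k$, we prove that the threshold is exactly $\alpha_b(k)$, and that
$$\alpha_b(k)=\tfrac12\log_2\Big(\tfrac{\pi e}{4}\,k\log_2k\Big)+o_k(1).$$
For such $k$ we also determine the growth rate of the number of balanced subformulas at every density, and show that regular subformulas are still absent at density $2\alpha_b(k)-11$. For every even $k\ge4$, we prove that a limiting threshold exists.

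## 1 Balanced Subformulas and Motivation

A clause consists of $k$ slots, each holding a literal on one of $n$ variables. A formula is a list of $m$ clauses, and a *subformula* is a subset of them. The degree of a literal is its number of occurrences.

A subformula is *balanced* if every literal has the same degree in it as its negation. Equivalently, every truth assignment makes exactly half of its slots true. It is *regular* if, in addition, there is an $r$ such that every literal occurring in it has degree $r$ or $r+1$.

We fix $k\ge3$ and a density $\alpha>0$, and put $m=\lfloor\alpha n\rfloor$ and $\lambda=k\alpha$. We write $N$ for the number of balanced subformulas, the empty one included. Entropies are in nats, and $h$ is the binary entropy function. The phrase "with high probability" (w.h.p.) refers to $n\to\infty$, while $o_k(1)$ refers to $k\to\infty$.

We generate the random formula $F$ by filling all $km$ slots with independent uniform literals. With probability bounded away from zero, no clause repeats a variable, and conditioning on this gives the usual uniform model. All our w.h.p. statements therefore hold in both models.

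Regular random formulas were introduced by Boufkhad et al. [1]. Rathi, Aurell, Rasmussen and Skoglund [2] showed that the second moment method can be applied directly to their number of satisfying assignments. This is possible because of balance, which removes the drift of solutions towards the majority assignment. For large $k$, their satisfiability threshold was later found in [3], and their number of solutions was studied in [4].

In these works balance is imposed when the formula is generated. We ask when it arises by itself inside a uniform formula. We know of no earlier work on this question. Its analogue modulo 2 is the appearance of a critical row set in $k$-XORSAT, which happens at density below one [5].

The question has a second form. Complementing all literals of a clause does not change it as a Not-All-Equal (NAE) constraint. Complementing a set of clauses preserves all literal degrees precisely when that set is balanced. Thus $N=1$ if and only if *the formula is determined by its NAE constraints and its literal degrees*.

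In this form it is a sparse coin-weighing problem. The entropy bound for coin weighing goes back to Erdős and Rényi [6], and sharp results for dense random designs are in [7, 8]. Sparse systems with noise were treated in [9, 10], where the answer is identified when density evolution has a unique fixed point. Our system is noiseless, and perfect knowledge is always a competing fixed point. The variational formulas of [11] require a convexity hypothesis that we do not know how to verify here.

Our main result is the exact threshold for large $k$, together with the limit of $n^{-1}\ln N$ (Theorem 3). The threshold grows like $\frac12\log_2k$, far below the satisfiability threshold. It is not the first moment value, which it exceeds by at least $0.22$ for large $k$. The first moment shows only that small balanced subformulas are absent, but this suffices to rule out the competing fixed point. We begin with that estimate.

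## 2 Lower Bound on Threshold via First Moment

Let $\rho(\ell)$ be the probability that $\ell$ independent uniform literals are balanced, and put $\mu=\ell/n$. For odd $\ell$ it is zero. For even $\ell$ we have
$$\rho(\ell)\le(\mu/4)^{\ell/2},\qquad \rho(\ell)\le e\sqrt\ell\,\mu^{-n/2}.\tag{1}$$
For the first bound, there are $(\ell-1)!!\le(\ell/2)^{\ell/2}$ pairings, and each pair is complementary with probability $1/(2n)$. For the second, replace $\ell$ by a Poisson variable with mean $\ell$, which equals $\ell$ with probability at least $1/(e\sqrt\ell)$. The variables are then independent, and each is balanced with probability
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mu(1-\cos x)}dx\le\sqrt{\frac{\pi}{8\mu}}.\tag{2}$$

Throughout the paper, $\gamma=1/100$.

**Lemma 1.**

(a) For $k\ge3$ and $A>0$ there is $\delta>0$ such that, at density $A$, w.h.p. no balanced subformula has between $1$ and $\delta n$ clauses.

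(b) If $k$ is large and $\alpha\le3\ln k$, then w.h.p. no balanced subformula has between $1$ and $\gamma m$ clauses.

(c) If $k$ is large and $\alpha\le\frac13\ln k$, then $N=1$ w.h.p.

*Proof.* The expected number of balanced subformulas with $s$ clauses is $\binom ms\rho(ks)$. With $\mu=ks/n$, the first bound in (1) shows that this is at most
$$\big[(e\lambda/4)(\mu/4)^{k/2-1}\big]^s.$$
For fixed $s$ this tends to zero. Hence the sum over those $s$ for which the bracket is at most $1/2$ tends to zero. This proves (a). For large $k$ and $\alpha\le3\ln k$, it also covers all $\mu\le2$.

For $\mu\ge2$ we use the second bound in (1). If $\mu\le\sqrt k$, then $\ln\binom ms\le nk^{-1/2}\ln(e\lambda)\le\frac n4\ln2$, so the term is exponentially small.

If $\mu\ge\sqrt k$, then $\rho(ks)\le e\sqrt{km}\,k^{-n/4}$. In (b) we have $\binom ms\le e^{mh(\gamma)}\le k^{0.17n}$. In (c) we have $\binom ms\le2^m\le k^{0.24n}$. Again the terms are exponentially small. ∎

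We next bound the threshold from above.

## 3 Upper Bound on Threshold via Entropy

Let $a_e\in\mathbb Z^n$ record, for each variable, its positive minus its negative occurrences in clause $e$. Take independent fair signs $\xi_1,\dots,\xi_m$ and put $Y=\sum_e\xi_ea_e$. Let $F^\xi$ be obtained from $F$ by complementing the clauses with $\xi_e=-1$. It has the same law as $F$.

Given $(F,Y)$, the vector $\xi$ is uniform among the sign vectors with sum $Y$. These are exactly the vectors obtained by reversing $\xi$ on a balanced subformula of $F^\xi$. Consequently,
$$u_m:=E\ln N=H(\xi\mid F,Y)=m\ln2-H(Y\mid F).\tag{3}$$

**Lemma 2.** We have $\operatorname{Var}(\ln N)\le2m$. Moreover, let $q_m=\mathrm P(N\ge2)$, and let $A,\delta$ be as in Lemma 1(a). Then, uniformly for $1\le m\le An$,
$$u_m-u_{m-1}\ge\frac{\delta}{2A}\big(q_m-o(1)\big).\tag{4}$$

*Proof.* Let $X_e\ge0$ be the decrease of $\ln N(F^\xi)$ when clause $e$ is deleted. Then $\exp(-X_e)$ is the fraction of balanced subformulas avoiding $e$. This equals the posterior probability, given $(F,Y)$, of the true value of $\xi_e$.

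Since $\xi_e$ takes two values, $E\exp(X_e)\le2$, and so $EX_e^2\le2$. The Efron–Stein inequality gives the variance bound.

Next, $u_m-u_{m-1}=EX_e\ge E(1-\exp(-X_e))$. The average of $1-\exp(-X_e)$ over $e$ is the mean size of a balanced subformula divided by $m$. If $N\ge2$ and the conclusion of Lemma 1(a) holds, that mean size is at least $\delta n/2$. Uniformity follows by regarding $F$ as part of a formula of density $A$. ∎

We now define the constant $\alpha_b$. A *channel* $C$ is the law of a pair $(\xi,O)$, where the input $\xi$ is a fair sign and $O$ is the output. Put $I(C)=I(\xi;O)$ and $v(C)=E\operatorname{Var}(\xi\mid O)$. Since $z^2/2\le\ln2-h(\frac{1+z}2)\le z^2$,
$$\tfrac12(1-v(C))\le I(C)\le1-v(C).\tag{5}$$

Fix $t\in[0,1]$. Let $D$ be Poisson with mean $\lambda$, let $(\xi_i,O_i)_{i\ge1}$ be independent copies of $C$, and let $\xi_0$ be a further fair sign.

- The channel $VC$ has input $\xi_0$. With probability $t$ it outputs $(D,O_1,\dots,O_D,\ \xi_0+\dots+\xi_D)$, and otherwise it outputs a blank.
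- The channel $TC$ consists of $k-1$ conditionally independent uses of $VC$ on the same input.
- The number $g(C)$ is $H(\xi_1+\dots+\xi_D\mid D,O_1,\dots,O_D)$.

We call $C'$ a *coarsening* of $C$ if its output is a function of the output of $C$. This relation is preserved by $T$. Let $C_0$ be the channel with constant output. Then $g(T^RC_0)$ is non-increasing in $R$, and we define
$$g(\alpha,t)=\lim_{R\to\infty}g(T^RC_0),\qquad \varphi(\alpha)=\alpha\ln2-\int_0^1g(\alpha,t)\,dt,$$
$$\alpha_b=\alpha_b(k)=\inf\{\alpha:\varphi(\alpha)>0\}.$$
An integer random variable with variance $\sigma^2$ has entropy at most $\frac12\ln(2\pi e(\sigma^2+\frac1{12}))$. By Jensen's inequality,
$$g(\alpha,t)\le g(C_0)\le\tfrac12\ln\big(\pi e(\lambda/2+1/6)\big).\tag{6}$$
In particular, $\alpha_b$ is finite.

To relate $\varphi$ to (3), we reveal the coordinates of $Y$ in random order, as in the area theorem [12] and in percolative entropy [13]. Declare each variable *open* independently with probability $t$, and *closed* otherwise. Let $W$ be the set of open variables. Differentiating the polynomial $t\mapsto H(Y_W\mid F,W)$ gives
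$$H(Y\mid F)=n\int_0^1g_n(t)\,dt,\qquad g_n(t):=H(Y_1\mid F,W,Y_{W\setminus\{1\}}).\tag{7}$$

Fix $R$ and explore $F$ from variable $1$, which has depth $0$. For $0\le j\le R$, the new clauses containing a variable of depth $j$ have level $j+1$. The slot through which such a clause is reached is its *parent slot*. For $1\le j\le R$, the open variables in the other slots of level-$j$ clauses have depth $j$.

Let $U$ be the set of variables of depth at most $R$. Clauses of level at most $R$ are *interior*. Those of level $R+1$ are *boundary* clauses, and in them we expose only the slots holding variables of $U$.

W.h.p. the explored structure is a tree. Its shape $\tau$ converges in law to the branching process in which a variable has Poisson$(\lambda)$ child clauses and a clause has Binomial$(k-1,t)$ open children.

On a tree we can make every slot holding a variable of $U$ positive. To do so, work outwards from the root, replacing $\xi_e$ by $\kappa_e\xi_e$ and $Y_v$ by $\pm Y_v$. Each factor $\kappa_e$ contains the sign of the parent slot of $e$. Hence the factors of the boundary clauses are independent fair signs.

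Let $\Psi_\tau(C)$ be the entropy of the root sum on $\tau$, given the sums at the other variables of $\tau$ and an independent observation through $C$ of each boundary sign. By the definition of $T$,
$$\sum_\tau\mathrm P(\tau)\Psi_\tau(C)=g(T^RC),\tag{8}$$
where $\mathrm P(\tau)$ is the limiting law.

**Lemma 3.** For all $k\ge3$ and $\alpha>0$, we have $\liminf u_m/n\ge\varphi(\alpha)$.

*Proof.* In $g_n(t)$, drop the conditioning on the sums outside $U$. This can only increase the entropy. Given $F$, that entropy is at most $\ln2$ times the number of occurrences of variable $1$, which is uniformly integrable. By (8), $\limsup g_n(t)\le g(T^RC_0)$ for every $R$. Since $g_n(t)\le\lambda\ln2$, the claim follows from (3), (7) and Fatou's lemma. ∎

**Theorem 1.** Let $k\ge3$.

(a) If $\alpha>\alpha_b$, then w.h.p. $N$ is exponentially large in $n$.

(b) If $u_{\lfloor\alpha'n\rfloor}=o(n)$ and $\alpha<\alpha'$, then $N=1$ w.h.p. at density $\alpha$.

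(c) There are integers $m_n=\Theta(n)$ with the following property. For every $w_n\to\infty$, w.h.p. $N=1$ if $m\le m_n-w_n\sqrt n$, and w.h.p. $N\ge2$ if $m\ge m_n+w_n\sqrt n$.

*Proof.* Adding clauses cannot decrease $N$. Part (a) therefore follows from Lemma 3 and the variance bound. Part (b) follows by summing (4) from $\alpha n$ to $\alpha'n$.

For (c), let $m_n$ be the least $m$ with $q_m\ge1/2$. By (a) and Lemma 1(a), $m_n=\Theta(n)$. We may assume $w_n=o(\sqrt n)$. Chebyshev's inequality gives
$$(1-q_m)u_m^2\le2m.$$
Thus $u_{m_n-1}=O(\sqrt n)$. Summing (4) below $m_n$ shows that $q_m=O(1/w_n)+o(1)$ at $m=m_n-w_n\sqrt n$. Summing (4) above $m_n$ shows that $u_m=\Omega(w_n\sqrt n)$ at $m=m_n+w_n\sqrt n$. There $1-q_m=O(w_n^{-2})$. ∎

For even $k$, the interpolation method [14] shows that $m_n/n$ converges. The positivity used below is the one behind the Hilbert space embedding of the Jensen–Shannon divergence [15].

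**Theorem 2.** For every even $k\ge4$ there is $\beta_k\in(0,\alpha_b]$ such that w.h.p. $N=1$ for $\alpha<\beta_k$, and w.h.p. $N$ is exponentially large for $\alpha>\beta_k$.

*Proof.* Fix a formula, and let $p$ be the law of $Y$. Adding a clause with vector $a$ and fair sign $\xi$ increases the entropy of $Y$ by $\ln2-H(\xi\mid Y+\xi a)$. We use the identity
$$(y+z)\,h\Big(\frac y{y+z}\Big)=\int_0^\infty(1-e^{-sy})(1-e^{-sz})\frac{ds}{s^2}.$$
Both sides vanish on the axes and have mixed derivative $1/(y+z)$. With $f_s=1-e^{-sp}$, Parseval's formula gives
$$H(\xi\mid Y+\xi a)=\frac12\int_0^\infty\sum_{y\in\mathbb Z^n}f_s(y-a)f_s(y+a)\frac{ds}{s^2}=\int\cos(2x\cdot a)\,d\Gamma(x).$$
Here $\Gamma$ is a finite positive measure on $[-\pi,\pi]^n$ that does not depend on $a$. For a random clause on a variable set $B$, the integrand has mean $z_B^k$, where $z_B=|B|^{-1}\sum_{i\in B}\cos2x_i$.

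Let $G_n$ be the value of $H(Y\mid F)$ with Poisson$(\alpha n)$ clauses. Split the variables into sets $B_1,B_2$ of sizes $n_1,n_2$. For $\theta\in[0,1]$, take Poisson$(\theta\alpha n)$ clauses on all variables and Poisson$((1-\theta)\alpha n_j)$ clauses on each $B_j$. The derivative of the entropy in $\theta$ is
$$\alpha E\int\big(n_1z_{B_1}^k+n_2z_{B_2}^k-nz_{B_1\cup B_2}^k\big)d\Gamma,$$
which is non-negative because $k$ is even. Hence $G_n\ge G_{n_1}+G_{n_2}$, and $G_n/n$ converges.

Each clause changes the entropy by at most $\ln2$, so $u_m/n$ converges as well. Let $\beta_k$ be the infimum of the densities at which its limit is positive. Lemma 2, Lemma 3 and Theorem 1 finish the proof. ∎

It remains to decide when Lemma 3 is tight.

## 4 Matching Bound on Entropy

We first show that the recursion forgets any boundary information that is not close to perfect. Similar statements for the stochastic block model appear in [16, 17].

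Let $B$ be a sum of independent Bernoulli variables, with variance $\sigma^2$, and put $p_j=\mathrm P(B=j)$. The local limit theorem for such sums (see [18]) states that, uniformly over their parameters,
$$\sup_j\Big|\sigma p_j-(2\pi)^{-1/2}e^{-(j-EB)^2/2\sigma^2}\Big|\to0\quad\text{as }\sigma\to\infty.\tag{9}$$

**Lemma 4.** As $\sigma\to\infty$, we have $H(B)\ge\frac12\ln(2\pi e\sigma^2)-o(1)$. Moreover, uniformly for integers $j$ with $|j-EB|\le\sigma^2/2$,
$$\ln\frac{p_j^2}{p_{j-1}p_{j+1}}=O(\sigma^{-2}).$$

*Proof.* Write $H(B)-\ln\sigma=-\sum_j p_j\ln(\sigma p_j)$. By (9), all terms are non-negative for large $\sigma$. The terms within any fixed multiple of $\sigma$ from the mean converge to the corresponding Gaussian integral. This gives the first claim.

The ratio in the second claim is unchanged by an exponential tilt, and a tilted Bernoulli sum is again a Bernoulli sum. The derivative of the mean in the tilt parameter is the variance. The derivative of the variance is the third cumulant, whose absolute value is at most the variance. So the variance changes by no more than the mean does. We can therefore tilt to mean $j$ and variance $s^2\ge\sigma^2/2$.

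After tilting, $p_j=\Theta(1/s)$ by (9), and the characteristic function has modulus at most $e^{-s^2(1-\cos x)}$. Put $d_+=p_{j+1}-p_j$ and $d_-=p_j-p_{j-1}$. Fourier inversion gives $d_\pm=O(s^{-2})$ and $d_+-d_-=O(s^{-3})$. Thus
$$p_j^2-p_{j-1}p_{j+1}=d_+d_--p_j(d_+-d_-)=O(s^{-4}).$$
Dividing by $p_j^2$ proves the claim. ∎

Put $c=\gamma/5$. Let $C_*$ be the channel that erases its input with probability $c$ and reveals it otherwise. Then $v(C_*)=c$.

**Lemma 5 (Contraction).** There is an absolute constant $\alpha_0$ such that, for all $k\ge3$, $\alpha\ge\alpha_0$, $t\in[0,1]$ and $R\ge0$,
$$g(T^RC_*)\ge g(\alpha,t)-\lambda2^{-R},\qquad v(T^RC_0)\ge1-\alpha_0/\alpha.$$

*Proof.* Let $v(C)\ge c$, let $C'$ be a coarsening of $C$ with output $O'$, and put $\Delta=I(C)-I(C')$. We show that
$$I(TC)-I(TC')\le K\Delta/\alpha\tag{10}$$
for an absolute constant $K$. We use two facts.

(i) The quantity $I(\xi;O\mid O')$ is non-negative and concave in the prior of $\xi$. Under any prior it is therefore at most twice its value under the fair prior.

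(ii) Let $O-\xi-\xi_0$ be a Markov chain. Put $z_\pm=\mathrm P(\xi_0=1\mid\xi=\pm1)$, and let $J$ be the difference of their log-odds. Then
$$I(\xi_0;O)\le\min(1,J^2)\,I(\xi;O),$$
where the factor is read as $1$ if $J$ is undefined. This is a strong data processing inequality in the sense of [19]. The bound with factor $1$ is ordinary data processing. If $|J|\le1$, then $(z_+-z_-)^2\le\frac e4J^2z(1-z)$ for every $z$ between $z_-$ and $z_+$. Hence $x\mapsto J^2h(x)-h(xz_++(1-x)z_-)$ is concave, and Jensen's inequality gives the bound.

Now consider a non-blank output of $VC'$, and fix $D$. Replace $O_i'$ by $O_i$ one index at a time. At step $i$, let $\mathcal O$ denote the current outputs at the other $D-1$ indices. Let $y$ be the number of plus signs among $\xi_0,\dots,\xi_D$. The information gained is $I(\xi_0;O_i\mid O_i',y,\mathcal O)$.

Let $B$ count the plus signs other than $\xi_0,\xi_i$. Given $\mathcal O$, it is a Bernoulli sum, with law $(p_j)$ and variance $\sigma^2$, say. Given $(O_i',y,\mathcal O)$, the chain $O_i-\xi_i-\xi_0$ is Markov, with
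$$|J|=\Big|\ln\frac{p_{y-1}^2}{p_{y-2}\,p_y}\Big|.$$
For the pair $(\xi_i,O_i)$, conditioning on $(y,\mathcal O)$ changes only the prior of $\xi_i$. By (ii) and (i), the gain is at most $2\Delta\,E[\min(1,J^2)\mid D]$.

The variable $4\sigma^2$ is a sum of $D-1$ independent terms in $[0,1]$, each with mean at least $c$. So $\sigma^2\ge c(D-1)/8$ except with probability $e^{-c(D-1)/8}$.

Also $|y-1-B|\le1$. By the fourth moment bound, $|y-1-E(B\mid\mathcal O)|\le\sigma^2/2$ except with conditional probability $O(\sigma^{-4})$. Lemma 4 now gives $E[\min(1,J^2)\mid D]=O(D^{-2})$.

Summing over $i$ and using $E[D^{-1};D\ge1]\le2/\lambda$, we get $I(VC)-I(VC')=O(\Delta/\lambda)$. Replacing the $k-1$ uses of $VC'$ one at a time, and applying (i), proves (10).

By symmetry, $E(\xi_0\mid D,\xi_0+\dots+\xi_D)$ is the average of these signs. So (5) gives $I(VC_0)\le E(D+1)^{-1}\le1/\lambda$, and hence $I(TC_0)\le1/\alpha$. Taking $C'=C_0$ in (10) and using (5),
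$$v(TC)\ge1-2(K+1)/\alpha.$$
Set $\alpha_0=4(K+1)$. Then $T$ preserves the condition $v\ge c$, and the second claim follows. Iterating (10) gives $I(T^RC_*)-I(T^RC_0)\le2^{-R}$. Finally, for any coarsening,
$$g(C')-g(C)\le I(\xi_1,\dots,\xi_D;O_1,\dots,O_D\mid D,O_1',\dots,O_D')=\lambda\Delta.$$
This gives the first claim. ∎

The next lemma transfers this to the finite formula. Its third step is the pinning argument of [10, 20].

**Lemma 6.** Let $k\ge3$ and $\alpha\ge\alpha_0$. Suppose that, along a sequence of values of $n$, a uniformly chosen balanced subformula of $F$ has at least $\gamma m$ clauses w.h.p. Then $u_m/n\to\varphi(\alpha)$ along this sequence.

*Proof.* By Lemma 3, (3), (7) and Fatou's lemma, it suffices to prove $\liminf g_n(t)\ge g(\alpha,t)$ for each fixed $0<t<1$.

*Step 1: the signs cannot be guessed.* Let $Q_0$ be the set of clauses whose first slot holds a closed variable. Let $\xi'$ be a second sample from the law of $\xi$ given $(F,Y)$. The set $S$ on which $\xi$ and $\xi'$ differ is a uniform balanced subformula of $F^\xi$. So $|S|\ge\gamma m$ w.h.p.

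The set $W$ is independent of $(F,\xi,\xi')$, and the expected sum of squared variable degrees is $O(n)$. By Chebyshev's inequality, w.h.p.
$$|Q_0|=(1-t)m+o(n),\qquad |S\cap Q_0|=(1-t)|S|+o(n).$$

Consider any estimate of $\xi$ computed from $(F,W,Y)$ and independent randomness. Call it *successful* if it makes at most $\gamma|Q_0|/4$ errors on $Q_0$. If it is this close to both $\xi$ and $\xi'$, then $|S\cap Q_0|\le\gamma|Q_0|/2$. Conditional independence and Cauchy–Schwarz give
$$\mathrm P(\text{success})^2\le\mathrm P\big(|S\cap Q_0|\le\gamma|Q_0|/2\big)=o(1).$$
If the estimate may also read $\nu$ of the signs, a union bound over their values multiplies the bound on the success probability by $2^\nu$. For bounded $\nu$, success still has probability $o(1)$.

*Step 2: the boundary clauses are a uniform sample.* Fix $R$ and a shape $\tau$ with $\mathrm P(\tau)>0$, and condition on the exploration producing $\tau$. The probability of this event is bounded away from zero, so Step 1 remains valid. We shall prove that, under this conditioning,
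$$H(Y_1\mid F,W,Y_{W\setminus\{1\}})\ge\Psi_\tau(C_*)-o(1).\tag{11}$$
Let $L$ be the number of boundary clauses. If $L=0$, the left side equals $\Psi_\tau(C_*)$. So assume $L\ge1$.

Put $W'=W\setminus U$. No interior clause meets $W'$. Let $Q$ consist of the boundary clauses and the clauses of $Q_0$ that avoid $U$. It differs from $Q_0$ in a bounded number of clauses. We also condition on $|Q|\ge\sqrt n$, which holds w.h.p.

Delete the parent slot from each boundary clause, and the first slot from each other clause of $Q$. This does not affect $Y_{W'}$. Given the exploration, $W$ and $Q$, the remaining $(k-1)$-tuples consist of independent uniform literals on the variables outside $U$. In particular, they are exchangeable.

List these tuples in uniformly random order. Let $\mathcal G_0$ consist of this list, the other clauses avoiding $U$, the set $W'$, and $Y_{W'}$. The positions of the boundary clauses in the list form a uniform sample without replacement. This sample is independent of the pair formed by $\mathcal G_0$ and the list of signs $\xi_e$. The factors $\kappa_e$ are independent of all these data. The posterior of the listed signs given $(F,W,Y_{W'})$ and the ordering depends only on $\mathcal G_0$.

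*Step 3: pinning.* Inspect the listed signs in a further uniformly random order. Let $f(i)$ be the entropy of the $(i+1)$-st sign, given $\mathcal G_0$, this order, and the first $i$ signs. By exchangeability, $f$ is non-increasing, with values in $[0,\ln2]$. So for any fixed integer $b$ there is $\nu\le bL$ with $f(\nu)-f(\nu+L)\le1/b$.

Reveal the signs of $\nu$ uniformly chosen non-boundary members of $Q$. This can only lower the left side of (11). Let $\mathcal G$ consist of $\mathcal G_0$ and the revealed positions and signs.

Given $\mathcal G$ and the boundary positions, compare the joint posterior of the boundary signs with the product of its marginals. By Step 2, their expected relative entropy is
$$Lf(\nu)-\sum_{i=0}^{L-1}f(\nu+i)\le L/b.$$
By Pinsker's inequality, their expected total variation distance is at most $\sqrt{L/b}$.

*Step 4: comparison with erasures.* Let $M_j$ be the posterior mean, given $\mathcal G$, of the $j$-th listed sign. Put
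$$c'=|Q|^{-1}\sum_j(1-|M_j|).$$
Estimating each listed sign by the sign of $M_j$ makes $c'|Q|/2$ errors in conditional expectation. If $c'<c$, it therefore makes at most $c|Q|$ errors with conditional probability at least $1/2$. As $c<\gamma/4$, Step 1 implies that $c'\ge c$ w.h.p.

Given $\mathcal G$, let $M$ be a uniformly chosen $M_j$ multiplied by a fair sign. Let $C_{\mathcal G}$ be the channel with output $M$ and $E(\xi\mid M)=M$. Its two output laws have densities $1\pm M$ with respect to the law of $M$. They share the part $1-|M|$, which has mass $c'$. When $c'\ge c$, we can thus simulate $C_{\mathcal G}$ from $C_*$, sampling from the common part upon an erasure. It follows that $\Psi_\tau(C_{\mathcal G})\ge\Psi_\tau(C_*)$ w.h.p.

Given $\mathcal G$, the posterior means of the boundary signs $\kappa_e\xi_e$ are within $o(1)$ in total variation of $L$ independent copies of $M$. The interior signs remain fair and independent of these data. On the fixed tree $\tau$, the entropy of the root sum given the other sums is a bounded, uniformly continuous function of the joint law of the boundary signs.

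By Step 3, the left side of (11) is therefore at least $E\Psi_\tau(C_{\mathcal G})$, up to an error that vanishes when $n\to\infty$ and then $b\to\infty$. This proves (11).

Averaging (11) over $\tau$, Fatou's lemma and (8) give $\liminf g_n(t)\ge g(T^RC_*)$. Now apply Lemma 5 and let $R\to\infty$. ∎

**Theorem 3.** There is $k_0$ such that, for every $k\ge k_0$ and every $\alpha>0$,
$$\frac1n\ln N\to\max\{0,\varphi(\alpha)\}\quad\text{in probability.}$$
If $\alpha<\alpha_b$, then w.h.p. there is no non-empty balanced subformula. If $\alpha>\alpha_b$, then w.h.p. there are exponentially many.

*Proof.* By Lemma 2 and Theorem 1(a,b), it suffices to show that $u_m/n\to\max\{0,\varphi(\alpha)\}$ for every $\alpha$. Let $\ell$ be a subsequential limit. By Lemma 3, $\ell\ge\max\{0,\varphi(\alpha)\}$. If $\ell=0$, equality holds.

Suppose that $\ell>0$. Along the subsequence, $N\ge e^{\ell n/2}$ w.h.p. By Lemma 1(c), $\alpha>\frac13\ln k$, which exceeds $\alpha_0$ for large $k$. We check the hypothesis of Lemma 6.

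If $\alpha\le3\ln k$, it follows from Lemma 1(b). If $\alpha>3\ln k$, then (6) gives $\ell\ge\varphi(\alpha)\ge\alpha/2$ for large $k$. So $N\ge e^{\alpha n/4}$ w.h.p., while at most $e^{mh(\gamma)}\le e^{0.06\alpha n}$ sets have fewer than $\gamma m$ clauses.

In both cases, Lemma 6 gives $\ell=\varphi(\alpha)$. ∎

We conclude by evaluating the threshold and returning to regular subformulas.

## 5 Estimates of Threshold

**Theorem 4.** As $k\to\infty$,
$$\alpha_b=\tfrac12\log_2\Big(\tfrac{\pi e}4\,k\log_2k\Big)+o_k(1).$$
For sufficiently large $k$, the following also hold w.h.p.

(a) If $\alpha_b\le\alpha\le\alpha_b+1$, every non-empty balanced subformula contains a fraction $\frac12+O((\ln k)^{-1/2})$ of the clauses.

(b) If $\alpha\le2\alpha_b-11$, there is no non-empty regular subformula, of any degree.

*Proof.* For $\alpha\le\frac13\ln k$, Lemmas 1(c) and 3 give $\varphi(\alpha)\le0$. Let $\alpha\ge\frac13\ln k$. The number $g(T^RC_0)$ is the expected entropy of a Bernoulli sum whose variance is
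$$\sigma^2=\frac14\sum_{i\le D}\operatorname{Var}(\xi_i\mid O_i).$$
By Lemma 5, $E\sigma^2=(1-o_k(1))\lambda/4$. Also $\operatorname{Var}(\sigma^2)\le\lambda$. So $\sigma^2\ge(1-o_k(1))\lambda/4$ except with probability $O(\lambda^{-1/2})$. Lemma 4 and (6) now give, uniformly in this range of $\alpha$,
$$\varphi(\alpha)=\alpha\ln2-\tfrac12\ln(\pi ek\alpha/2)+o_k(1).\tag{12}$$
The main term is negative at $\frac13\ln k$ and has slope at least $1/2$ from there on. Hence $\alpha_b$ is within $o_k(1)$ of its zero, which gives the stated formula.

For (a) and (b), Lemma 1(b) allows us to consider only sizes $s=pm$ with $p\ge\gamma$. In (a), the bound (1) shows that the expected number of balanced subformulas of this size has growth rate at most
$$\alpha h(p)-\tfrac12\ln(\gamma k\alpha)\le O(1)-2\alpha(p-\tfrac12)^2,$$
with an absolute implied constant. This proves (a).

For (b), it suffices to take $\alpha=\log_2(k\log_2k)-9$, which exceeds both $2\alpha_b-11$ and $\log_2k$ for large $k$. Poissonize as in Section 2. The literal degrees become independent Poisson variables with mean $\mu/2$. By Fourier inversion and (2), their point probabilities are at most $\mu^{-1/2}$.

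For a given $r$, each variable must have degree pair $(0,0)$, $(r,r)$ or $(r+1,r+1)$. This has probability at most $3/\mu$. Summing over $r$ and $s$, the expected number of these regular subformulas is at most
$$n^{O(1)}\Big(\frac{3\cdot2^\alpha}{\gamma k\alpha}\Big)^n\le n^{O(1)}(300/512)^n.\qquad∎$$

The first moment does not locate the threshold. To see this, note that $\rho(\ell)$ is the $\ell$-th moment of $n^{-1}\sum_i\cos x_i$ for uniform $x\in[-\pi,\pi]^n$. It is therefore non-increasing over even $\ell$. Poissonize with mean $(\mu+\mu^{2/3})n$. The total is below $\ell=\mu n$ with probability $e^{-\Omega(\mu^{1/3})n}$, and the integral in (2) is asymptotic to $(2\pi\mu)^{-1/2}$.

Taking an even number $s\approx m/2$ of clauses, we get, for $\alpha\ge\frac13\ln k$,
$$\liminf n^{-1}\ln EN\ge\alpha\ln2-\tfrac12\ln(\pi k\alpha)-o_k(1).$$
Comparison with (12) shows that $EN$ is already exponentially large at density $\alpha_b-\frac12\log_2(e/2)+o_k(1)$. Here $\frac12\log_2(e/2)=0.221\ldots$

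For every $k\ge3$, inequality (6) shows that $\alpha_b\le\alpha$ whenever $4^\alpha>\pi e(k\alpha/2+1/6)$. Table 1 lists the resulting bounds for the clause lengths considered in [2]. For comparison, the satisfiability threshold of uniform random 3-SAT is $4.2667\ldots$ [21].

| $k$ | 3 | 4 | 7 | 10 | 15 | 17 |
|---|---|---|---|---|---|---|
| $\alpha_b(k)\le$ | 2.55 | 2.82 | 3.33 | 3.65 | 4.01 | 4.12 |

**Table 1.** Densities above which a uniform formula w.h.p. has exponentially many balanced subformulas.

Two questions remain open. First, our argument requires a very large $k_0$, which we have not tried to optimize. We have not shown that the threshold equals $\alpha_b$ for small $k$, nor that it converges for small odd $k$. Second, Theorem 4(b) is only a lower bound. We expect regular subformulas to appear at density $(1+o_k(1))\log_2k$, but the identity (3) has no evident counterpart for them.
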